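# The Global Complexity of Model-Agnostic Sparsified Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Sparsified Training (MAST) minimizes the expected loss of a randomly sparsified model. For non-convex losses, its theory stops at stationary points. We determine how far this guarantee can be pushed toward global optimality when $K$ of the $d$ weights are kept. For smooth losses and relative accuracy $\varepsilon$, every randomized method needs $(c/\varepsilon)^{K/2}$ oracle calls, and $(C/\varepsilon)^{K/2}\,\mathrm{poly}(d/\varepsilon)$ calls suffice. Running time follows a different law. We give an algorithm that takes time $2^{O(K/\varepsilon^2)}\,\mathrm{poly}(d)$. A linear-size reduction shows that the exponent cannot be lowered to $(K/\varepsilon^2)^{1-\delta}$ unless 3SAT with $m$ clauses can be solved in randomized time $2^{m^{1-\Omega(1)}}$. The exponential cost of global optimization is thus governed by the number of active weights. In particular, and unconditionally, global training to a small fixed accuracy takes polynomial time if and only if $K=O(\log d)$.

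## 1 Introduction

Training a machine learning model with weights $x\in\mathbb R^d$ is usually posed as
$$\min_{x\in\mathbb R^d} f(x).\tag{1}$$
In Dropout and sparse training, only a random part of the model is used at each step. To describe these techniques, Demidovich et al. (2025) introduced the MAST problem
$$\min_{x\in\mathbb R^d}\Big[f_{\mathcal D}(x):=\mathbb E\,f\big(v+\mathbf S(x-v)\big)\Big],\tag{2}$$
where $v$ is a pre-trained model and $\mathbf S\sim\mathcal D$ is a random sketch. They proved that $f_{\mathcal D}$ inherits smoothness and convexity from $f$, and they analyzed sketched gradient methods for (2). Without convexity, their guarantee is a small gradient. Their bounds worsen as the sketch becomes sparser, which suggests that sparsity is an obstacle to optimization.

For problem (1), settling for a small gradient is unavoidable, because global minimization needs exponentially many oracle calls in $d$. However, $f_{\mathcal D}$ is an average of restrictions of one function to small random sets of coordinates. We ask whether this structure allows stationarity to be upgraded to global optimality, and at what cost.

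### 1.1 Motivating examples

**One active weight.** If the sketch keeps a single coordinate, then $f_{\mathcal D}$ is separable. It is minimized globally by $d$ one-dimensional searches, however complicated $f$ is.

**Two active weights.** If the sketch keeps two coordinates, then $f_{\mathcal D}$ is an average over all pairs. This is a continuous version of a dense constraint satisfaction problem (CSP), and dense CSPs have approximation schemes.

**Fixed-budget sparse training.** In applications, the budget $K$ is large but much smaller than $d$. The corresponding CSP has growing arity and a continuous alphabet, so the dependence on $K$ becomes the main question.

**Contributions.** Our results are as follows.

- An unconditional lower bound of $(c/\varepsilon)^{K/2}$ oracle calls for all $1\le K\le d$. It is tight up to the constant $c$ and a factor $\mathrm{poly}(d/\varepsilon)$.
- A reduction that embeds gap Max-Cut with $\Theta(K/\varepsilon^2)$ edges into (2), for every $K\ge2$.
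- An algorithm with the matching exponent $O(K/\varepsilon^2)$. It only evaluates $f$ on models that differ from $v$ in at most $K$ weights.

**Paper organization.** Section 2 describes the sketches, and Section 3 states the assumptions. Section 4 treats oracle complexity, and Section 5 treats running time. Section 6 concludes. The proofs are in the Appendix.

## 2 Sketches

We work with **Rand-$K$ sparsification**,
$$\mathbf S=\frac1p\sum_{i\in A}e_ie_i^\top,\qquad p:=\frac Kd,$$
where the mask $A$ is a uniformly random $K$-subset of $[d]$. It satisfies $\mathbb E\,\mathbf S=\mathbf I$ and $\mathbb E\|\mathbf Sx\|^2=\|x\|^2/p$. We write $w_A$ for the vector that equals $w$ on $A$ and is zero elsewhere.

Our algorithm also covers **Bernoulli sparsification** (Dropout), where each coordinate enters $A$ independently with probability $p$ and $K:=pd\ge1$. All other statements concern Rand-$K$.

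## 3 Problem properties

**Assumption 1.** The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f^{\inf}:=\inf f$ is finite.

**Assumption 2.** We have $f(v)-f^{\inf}\le LR^2$, and $f_{\mathcal D}$ has a global minimizer $x^\star_{\mathcal D}$ with $\mathbb E\|\mathbf S(x^\star_{\mathcal D}-v)\|^2\le R^2$.

Thus $R$ bounds the root-mean-square distance from $v$ to the optimal sparsified model. Some $R$ works whenever the minimum is attained. Since $f_{\mathcal D}(v)=f(v)$ and $f_{\mathcal D}\ge f^{\inf}$, the initial gap is at most $LR^2$. We measure accuracy relative to this quantity.

**Definition 1.** Let $\varepsilon\in(0,1)$. A randomized method *solves MAST with parameters $(d,K,\varepsilon)$* if the following holds for every $f$ satisfying Assumptions 1 and 2. Given $v$, $L$, $R$ and an oracle $y\mapsto(f(y),\nabla f(y))$, it outputs, with probability at least $2/3$, a point $\hat x$ such that
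$$f_{\mathcal D}(\hat x)-f_{\mathcal D}(x^\star_{\mathcal D})\le\varepsilon LR^2.$$

The oracle is exact and accepts dense queries. Our upper bounds use the following form of the problem.

**Lemma 1 (Normalization).** Put $w=(x-v)/(pR)$ and replace $f$ by $y\mapsto (f(v+Ry)-f^{\inf})/(LR^2)$. The task becomes minimizing
$$F(w):=\mathbb E\,f(w_A)$$
to additive accuracy $\varepsilon$. Moreover:

1. $f$ is $1$-smooth, $0\le f(y)\le2+\|y\|^2$, and $\|\nabla f(y)\|^2\le4+2\|y\|^2$.
2. $F$ has a global minimizer $u$ with $p\|u\|^2\le1$, and $F(w)\le F(u)+\frac p2\|w-u\|^2$ for all $w$.

## 4 Oracle complexity

We begin with a lower bound that needs no computational assumption.

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $1\le K\le d$ and $\varepsilon\le c/4$, every method that solves MAST with parameters $(d,K,\varepsilon)$ makes at least $(c/\varepsilon)^{K/2}$ oracle calls in the worst case.

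On the hard instances, $v$ is already a stationary point of $f_{\mathcal D}$, so the whole cost comes from demanding global optimality. The next result shows that the exponent $K/2$ is correct up to an additive constant.

**Theorem 2.** For all $1\le K\le d$, MAST can be solved with $(72/\varepsilon)^{K/2}\,\mathrm{poly}(d/\varepsilon)$ oracle calls, where the polynomial does not depend on $K$.

Sparsity therefore replaces $d$ by $K$ in the exponent. The sparsification that worsens the known rates for stationary points makes global minimization exponentially cheaper.

### 4.1 Discussion of related works

**Global optimization.** For $K=d$, Theorem 1 is the classical hidden-well bound (Nemirovski & Yudin, 1983). When $K<d$, one well is not enough, because most masks miss it. We need a well for each of the $\binom dK$ masks. These wells may overlap, and the smoothness constant must remain independent of $K$ and $d$.

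**Dropout landscapes.** Guarantees beyond stationarity are known for particular architectures, such as linear autoencoders (Mianjy et al., 2018) and wide two-layer networks (Mianjy & Arora, 2020; Liao & Kyrillidis, 2022). Our results assume nothing about the architecture.

## 5 Running time

The method behind Theorem 2 searches a $d$-dimensional net, so its running time is exponential in $d$. We first show how much computation is unavoidable.

In *$(\Delta,\gamma)$-gap Max-Cut*, the input is a loopless multigraph with $n$ edges and maximum degree at most $\Delta$, together with a threshold $\vartheta$. The task is to distinguish a maximum cut of at least $\vartheta n$ edges from one of at most $(\vartheta-\gamma)n$ edges.

**Theorem 3.** For every $\Delta\ge1$ and $\gamma\in(0,1)$ there is $c_0>0$ with the following property. Let $K\ge2$, $\varepsilon\le c_0$ and $d\ge K/\varepsilon^2$. Then $(\Delta,\gamma)$-gap Max-Cut with
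$$n\le c_0K/\varepsilon^2$$
edges has a bounded-error randomized $\mathrm{poly}(d)$-time reduction to solving MAST with parameters $(d,K,\varepsilon)$. The losses it produces, and their gradients, can be evaluated exactly in polynomial time at rational points.

Theorem 3 is unconditional. To deduce a time bound, we use the following hypothesis.

**Hypothesis 1.** For no $\delta>0$ does 3SAT with $m$ clauses have a bounded-error randomized algorithm with running time $2^{O(m^{1-\delta})}$.

This is weaker than the randomized Exponential Time Hypothesis, which we do not assume. See MIT Hardness Group et al. (2026) for hypotheses of this type.

**Corollary 1.** Under Hypothesis 1, for no $\delta>0$ can MAST be solved in time $2^{O((K/\varepsilon^2)^{1-\delta})}\,\mathrm{poly}(d)$. This remains true for each fixed $K\ge2$, and for each sufficiently small fixed $\varepsilon$.

### 5.1 A matching algorithm

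We use the normalization of Lemma 1. The algorithm guesses coarse information about $u$ on a few random masks. It uses these guesses to learn all $d$ weights by multiplicative updates.

**Coding the weights.** Put
$$\tau=1/\lceil\sqrt K\rceil,\qquad r_k=2^k\tau,\qquad \bar k=\lceil\log_2(2\sqrt d)\rceil,\qquad J=\lceil\log_2(1/\varepsilon)\rceil.$$
Each weight is selected by a walk down a tree of depth $E=\bar k+J$. Level $e$ leads from depth $e-1$ to depth $e$.

- The first $\bar k$ levels are the *scale levels* $k=\bar k,\dots,1$. If the scale is still open, action $1$ fixes it to $r_k$. Action $0$ leaves it open, except at $k=1$, where it fixes the scale to $r_0$. A walk whose scale is already fixed passes through without a choice.
- The last $J$ levels are the *digit levels* $j=1,\dots,J$. Starting from $[-r,r]$, where $r$ is the scale, each action selects one half of the current interval.

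A leaf $z$ has a scale $r(z)$ and a value $a(z)$, the midpoint of its interval. A node $n$ with two children is a *decision node*. We set $r_n=r_k$ at scale level $k$, and let $r_n$ be the fixed scale at a digit level.

A *policy* $\theta$ specifies the probability $\theta_{i,n}$ that coordinate $i$ takes action $1$ at decision node $n$. The parameters of the method are as follows.

| Level $e$ | Initial probability $\theta^0$ | Stepsize $\eta_e$ | Frequency $m_e$ |
|---|---|---|---|
| scale level $k$ | $4^{-k}$ | $\varepsilon/k^2$ | $k^5/\varepsilon^2$ |
| digit level $j$ | $1/2$ | $\varepsilon j^5$ | $1/(\varepsilon^2j^3)$ |

Let $T=\lceil\sum_em_e\rceil$ and $\lambda=C_1\varepsilon$, where $C_1$ is an absolute constant fixed in Appendix D. Let $\mathrm{clip}$ denote projection onto $[-\frac12,\frac12]$.

**Algorithm 1 (Guess and Learn, one trial).** Start with $\theta=\theta^0$. For $t=1,\dots,T$:

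1. Record $\theta^t=\theta$. Draw a level $e$ with probability $\pi_e\propto m_e$, a mask $B$, a uniform $i_0\in B$, and a uniform $s\in[0,1]$.
2. *Guess.* For each $i\in B$, follow $\theta^0$ from the root to a node $\tilde n_i$ of depth $e$.
3. *Complete.* Independently for each $i\in B$, start from the parent of $\tilde n_i$ with probability $s$, and from $\tilde n_i$ otherwise. Follow $\theta$ to a leaf and let $y_i$ be its value. Set $y_i=0$ for $i\notin B$.
4. For each $i\in[d]$, form $y^{(i)}$ from $y$ by zeroing coordinate $i$ if $i\in B$, and coordinate $i_0$ otherwise.
5. *Learn.* For each $i\in[d]$ and each decision node $n$ of level $e$, follow $\theta$ from children $1$ and $0$ of $n$ to fresh leaves $z^1$ and $z^0$. Set
$$\ell_{i,n}=f\big(y^{(i)}+a(z^1)e_i\big)-f\big(y^{(i)}+a(z^0)e_i\big)+\lambda\big(r(z^1)^2-r(z^0)^2\big),$$
$$\theta_{i,n}\leftarrow\min\Big\{1,\ \theta_{i,n}\big(1-\mathrm{clip}(\eta_e\ell_{i,n}/r_n^2)\big)\Big\}.$$

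Finally, draw $t\in[T]$ uniformly and output $\hat w$, with coordinates sampled independently from $\theta^t$.

**Theorem 4.** For all $1\le K\le d$, MAST can be solved in time $2^{O(K/\varepsilon^2)}\,\mathrm{poly}(d)$. The method runs independent trials of Algorithm 1, with $\varepsilon$ divided by an absolute constant, and keeps the output with the smallest estimated loss.

Here time counts oracle calls, arithmetic operations and random draws. For rational $\varepsilon$ and the losses of Theorem 3, each $\theta_{i,n}$ is a product of at most $T+1$ short rationals. The bound therefore also holds in the bit model used in Corollary 1.

Combining Theorems 1 and 4 gives an unconditional threshold.

**Corollary 2.** Fix $\varepsilon\le c/4$ and let $K=K(d)$. Then MAST can be solved in time $\mathrm{poly}(d)$ if and only if $K=O(\log d)$.

Under Hypothesis 1, there are two further consequences.

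**1.** Information and computation separate already at $K=2$. For each fixed $K\ge2$, $\mathrm{poly}(d/\varepsilon)$ oracle calls suffice, but the optimal running time is exponential in $\varepsilon^{-2+o(1)}$.

**2.** Sparsity starts to save computation at the keep rate $p\approx\varepsilon^2$. The exponent in Theorem 4 is $O(pd/\varepsilon^2)$, which is $o(d)$ when $p=o(\varepsilon^2)$. At $p\approx\varepsilon^2$, time $2^{d^{1-\delta}}$ is impossible.

### 5.2 Discussion of related works

**Dense CSPs.** Guessing an optimum on a random sample goes back to Arora et al. (1999). For alphabet size $q$, the methods of Mathieu & Schudy (2008) and Yaroslavtsev (2014) treat the arity as a constant. The latter has exponential cost $q^{O_K(\log q/\varepsilon^2)}$. Correlation rounding makes the arity explicit and takes time $(dq)^{O(K^2\log q/\varepsilon^2)}$ for bounded payoffs (Manurangsi & Raghavendra, 2017; Jain et al., 2019). Theorem 4 uses smoothness to obtain an exponent that is linear in $K$ and has no logarithms. It does so although the alphabet is continuous and individual weights can be as large as $p^{-1/2}$.

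**Hardness.** Aaronson et al. (2014) left a gap between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ in the exponent for two-player free games. Golowich (2026) conditionally closed it, up to lower-order factors. This is the closest result to Theorem 3 for $K=2$. The new feature of Theorem 3 is that the factors $K$ and $\varepsilon^{-2}$ multiply, on losses with a uniformly bounded smoothness constant. Our use of Hadamard matrices relies on square-root cancellation, which also underlies the spin-glass example of Jain et al. (2019).

**Online learning.** The update in Step 5 is a clipped version of Prod (Cesa-Bianchi et al., 2007). The decomposition over tree levels follows the performance difference lemma (Kakade & Langford, 2002) and counterfactual regret minimization (Zinkevich et al., 2007). Linearizing at a random point of a segment is used by Cutkosky et al. (2023). Our addition is to visit the levels at different frequencies, so that only $O(K/\varepsilon^2)$ bits about $u$ must be guessed.

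## 6 Conclusions and future work

The stationarity guarantees for non-convex MAST can be upgraded to global ones at a cost exponential in the number of active weights, and this cost is necessary. The oracle bounds match up to the constant in the base and a polynomial factor. Under Hypothesis 1, the time exponent $K/\varepsilon^2$ is optimal up to a subpolynomial factor.

The constants in Algorithm 1 are too large for practical use. It remains open which structural assumptions give practical global methods. It is also open what replaces $K$ for non-diagonal sketches such as random low-rank projections.

## A Basic facts

We use Hoeffding's inequality and the following facts.

**(F1)** If $g\ge0$ is $\beta$-smooth, then $\|\nabla g\|^2\le2\beta g$.

**(F2)** For $\delta\le1$, a ball of radius $r$ in $\mathbb R^k$ contains a $\delta r$-net with at most $(3/\delta)^k$ points.

**(F3)** There are constants $\Delta$ and $\gamma>0$ such that 3SAT with $m$ clauses reduces in polynomial time to $(\Delta,\gamma)$-gap Max-Cut with $m\,\mathrm{polylog}(m)$ edges. This combines the quasi-linear PCP theorem (Dinur, 2007) with the linear-size reductions from Max-3SAT to bounded-degree Max-Cut (Papadimitriou & Yannakakis, 1991).

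Let $h(s)=6s^5-15s^4+10s^3$ on $[0,1]$, with $h=0$ to the left and $h=1$ to the right. This function is nondecreasing and $C^2$, and $h'=h''=0$ outside $(0,1)$.

In both lower bounds we take $v=0$ and $w=x/p$. Then $f_{\mathcal D}(x)=F(w)=\mathbb Ef(w_A)$, and Assumption 2 asks for a minimizer with $p\|w\|^2\le R^2$. Other notation is local to each appendix.

**Proof of Lemma 1.** We have $\mathbf S(x-v)=Rw_A$. The rescaled $f$ is nonnegative and $1$-smooth, with $f(0)\le1$. By (F1), $\|\nabla f(0)\|^2\le2$. Hence $\|\nabla f(y)\|\le\sqrt2+\|y\|$ and $f(y)\le1+\sqrt2\|y\|+\|y\|^2/2$, which give the first claim. For the second, average the smoothness inequality between $u_A$ and $w_A$, and use $\nabla F(u)=0$. ∎

## B Oracle complexity

### B.1 Lower bound: proof of Theorem 1

Let $\alpha\in(0,\frac14]$ and $\delta=\alpha K$. Draw $u$ uniformly from $[1,1+2\pi]^d$. Define $\sigma(y)=\sum_ih(y_i)$ and
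$$\Psi_u(y)=\sum_ih(y_i)\big(1-\cos(y_i-u_i)\big)+\frac{(K-\sigma(y))^2}{K},\qquad f_u(y)=\delta\,h\big(\Psi_u(y)/\delta\big).$$

**Smoothness.** The Hessian of $f_u$ vanishes where $\Psi_u\ge\delta$. Where $\Psi_u\le\delta$, we have $|K-\sigma|\le K\sqrt\alpha$, and (F1) applied to $h$ gives $\|\nabla\sigma\|^2=O(\sigma)=O(K)$.

Each summand $h(y_i)(1-\cos(y_i-u_i))$ is nonnegative and $O(1)$-smooth. Applying (F1) to these summands as well, we obtain in this region
$$\|\nabla\Psi_u\|^2=O\Big(\Psi_u+\frac{(K-\sigma)^2}{K^2}\|\nabla\sigma\|^2\Big)=O(\Psi_u),$$
$$\|\nabla^2\Psi_u\|=O\Big(1+\frac{\|\nabla\sigma\|^2+|K-\sigma|}{K}\Big)=O(1).$$
Therefore $\nabla^2f_u=h'\,\nabla^2\Psi_u+\delta^{-1}h''\,\nabla\Psi_u\nabla\Psi_u^\top$ has norm at most an absolute constant $L\ge1$.

**Minimizer.** We have $0\le f_u\le\delta$, and $\Psi_u(u_A)=0$ for every mask. Thus $u$ minimizes $F_u$, with value $0$. Assumption 2 holds with $R^2=64K$.

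**A fixed point rarely lies in a well.** Fix $y$. If $\sigma(y)<K(1-\sqrt\alpha)$, then $\Psi_u(y)>\delta$ for all $u$. Otherwise put $X_i=1-\cos(y_i-u_i)$. Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, we have $\mathbb Ee^{-X_i/\alpha}\le\sqrt\alpha$. Jensen's inequality gives $\mathbb Ee^{-h(y_i)X_i/\alpha}\le\alpha^{h(y_i)/2}$. By independence and Markov's inequality,
$$\mathbb P_u\big(\Psi_u(y)\le\delta\big)\le e^K\alpha^{K(1-\sqrt\alpha)/2}\le(16\alpha)^{K/2}=:\beta.\tag{3}$$
The last step uses $\alpha^{-\sqrt\alpha/2}\le e^{1/e}$.

**Conclusion.** Set $c=1/(9\cdot2048L)$ and $\alpha=128L\varepsilon$. For $\varepsilon\le c/4$, we have $\alpha\le\frac14$ and $\beta=(\varepsilon/(9c))^{K/2}\le\frac16$. Success means $F_u(\hat w)\le\varepsilon LR^2=\delta/2$.

Fix the random seed of a method that makes at most $Q$ calls, and run it on the constant function $\delta$. Its queries and its output $\hat w$ do not depend on $u$. By (3), the run on $f_u$ is identical except with probability $Q\beta$.

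The inequality $F_u(\hat w)\le\delta/2$ requires $\Psi_u(\hat w_A)\le\delta$ for at least half of the masks. By (3) and Markov's inequality, this has probability at most $2\beta$ over $u$. Averaging over the seed gives $(Q+2)\beta\ge\frac23$. Hence $Q\ge1/(3\beta)\ge(c/\varepsilon)^{K/2}$. ∎

### B.2 Upper bound: proof of Theorem 2

Use Lemma 1. Let $W$ be an $\varepsilon$-net of $\{w:p\|w\|^2\le1\}$ in the norm $\sqrt p\,\|\cdot\|$, with $|W|\le(3/\varepsilon)^d$. Then $\min_WF\le F(u)+\varepsilon^2/2$, and $\|w_A\|^2\le d$ for $w\in W$.

For a mask $A$ and each $s=0,\dots,\lceil\log_2\sqrt d\rceil$, query a fixed $2^s\sqrt\varepsilon$-net of the ball of radius $2^s$ in $\mathbb R^A$. Each net has at most $(9/\varepsilon)^{K/2}$ points.

Given $y\in\mathbb R^A$ with $\|y\|^2\le d$, take the least $s$ with $\|y\|\le2^s$. Let $\tilde f_A(y)$ be the linear approximation of $f$ from the nearest point of that net. Then
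$$|\tilde f_A(y)-f(y)|\le\tfrac\varepsilon2\,(1+4\|y\|^2).$$
So for $w\in W$ we have $|\mathbb E\tilde f_A(w_A)-F(w)|\le5\varepsilon/2$ and $|\tilde f_A(w_A)|=O(d)$.

Sample $O(d^3\varepsilon^{-2}\log(3/\varepsilon))$ masks. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the empirical mean of $\tilde f_A(w_A)$ is within $\varepsilon$ of its expectation for all $w\in W$. Its minimizer over $W$ then has error at most $8\varepsilon$. Replace $\varepsilon$ by $\varepsilon/8$. ∎

## C Hardness: proofs of Theorem 3 and Corollary 1

Constants in this appendix may depend on $\Delta$ and $\gamma$. Put $\beta=\gamma/(\Delta+2)$ and $\rho=\lceil30/\beta\rceil$. Let $c_1\le1/(3\rho)$ be a small constant fixed below, and put $c_0=c_1/4$. Let $b$ be the largest power of $4$ not exceeding $c_1/\varepsilon^2$. Then $n\le Kb$.

### C.1 The construction

**The graph.** Discard isolated vertices, and take disjoint copies of the graph until it has between $Kb$ and $2Kb$ edges. Greedily partition the edges into fewer than $2\Delta$ matchings. Add isolated edges until the size of each matching is divisible by $b$.

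The resulting graph has $N=qb$ edges, split into matchings $E_1,\dots,E_q$ of size $b$, where $K\le q\le(\Delta+2)K$. Let $\mathrm{MC}$ be the largest fraction of its edges in a cut. Every maximum cut contains the added edges. It therefore suffices to distinguish $\mathrm{MC}\ge\vartheta'$ from $\mathrm{MC}\le\vartheta'-\beta$, for a known $\vartheta'$.

Orient each edge $e$ independently at random, and call its endpoints $e^+$ and $e^-$. Let $H\in\{\pm1\}^{b\times b}$ be a Hadamard matrix. For each $j$, index its columns by $E_j$.

**The coordinates.** Put $t=\lfloor1/(3\rho bp)\rfloor$. Since $bp\le c_1$, we have $t\ge1$ and
$$\frac1{6\rho}\le btp\le\frac1{3\rho}.\tag{4}$$
Assign $t$ coordinates to each vertex, and $t$ coordinates to each pair $(j,a)\in[q]\times[b]$. This uses at most $3Nt\le(\Delta+2)d/\rho\le d$ coordinates. The loss ignores the rest.

Let $X_j$ contain the coordinates of the pairs $(j,\cdot)$. Let $Z_j$ contain those of the endpoints of $E_j$, and put $U_j=X_j\cup Z_j$. If $i\in X_j$ represents $(j,a)$ and $i'\in Z_j$ represents $e^\pm$, set $M_{ii'}=\pm H_{ae}$.

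**The loss.** Let $\phi(s)=h(s-1)-h(-s-1)$ and $\chi=1-h$. Thus $\phi$ vanishes on $[-1,1]$ and equals $\mathrm{sign}(s)$ for $|s|\ge2$. Put
$$p_2=\frac{K(K-1)}{d(d-1)}\in\Big[\frac{p^2}2,\,p^2\Big],\qquad\Lambda=p_2t^2\sqrt b,\qquad\mu=\frac{\rho\Lambda}{pt}.$$
By (4), $\mu\le1$. Define
$$f(y)=\sum_{j=1}^q\Bigg[\mu\sum_{i\in X_j}\phi(y_i)^2+\sum_{i\in X_j,\ i'\in Z_j}M_{ii'}\,\phi(y_i)\phi(y_{i'})\,\chi\big(\|y_{U_j\setminus\{i,i'\}}\|^2\big)\Bigg].$$
This function is $C^2$ and piecewise polynomial with rational coefficients. Its value and gradient are computable in polynomial time.

### C.2 The assumptions hold

The summand indexed by $(j,i,i')$ vanishes, together with its first two derivatives, unless $|y_i|>1$, $|y_{i'}|>1$ and $\|y_{U_j\setminus\{i,i'\}}\|<1$. For each $j$ and $y$, at most one pair meets these conditions.

Each such summand has Hessian norm $O(1)$, because the first two derivatives of $\chi(\|\cdot\|^2)$ are bounded independently of the dimension. Every coordinate belongs to at most $\Delta$ of the sets $U_j$. Hence, for all $\xi$,
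$$|\xi^\top\nabla^2f(y)\,\xi|\le O(1)\Big(\|\xi\|^2+\sum_j\|\xi_{U_j}\|^2\Big)\le L\|\xi\|^2,$$
where $L\ge\Delta+2$ is an integer depending only on $\Delta$.

Also $f(0)=0$ and $f\ge-q$. Clipping the coordinates to $[-2,2]$ does not change $f$, so $F$ has a global minimizer in $[-2,2]^d$. Assumption 2 therefore holds with $R=2\lceil\sqrt K\rceil$, and $R^2\le16K$.

### C.3 The sketched objective

For a pair $(i,i')\in X_j\times Z_j$ with $\phi(w_i)\phi(w_{i'})\ne0$, put
$$g_j(w)=\mathbb E\Big[\chi\big(\|w_{(A\cap U_j)\setminus\{i,i'\}}\|^2\big)\ \Big|\ i,i'\in A\Big].$$
If there is no such pair, put $g_j(w)=1$.

This number does not depend on the pair. Given another such pair $(k,k')$, exchange $i$ with $k$ and $i'$ with $k'$. This maps one conditional law of $A$ to the other. It only moves coordinates of magnitude greater than $1$, and any such coordinate in the argument of $\chi$ makes $\chi$ zero.

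Given $i,i'\in A$, each other coordinate lies in $A$ with probability at most $p$. Since $|U_j|=3bt$, inequality (4) gives $1-1/\rho\le g_j(w)\le1$.

Let $x_{j,a}$ and $z_\nu$ be the averages of $\phi(w_i)$ over the coordinates of the pair $(j,a)$ and of the vertex $\nu$, respectively. Put
$$s_{j,a}=\frac1{\sqrt b}\sum_{e\in E_j}H_{ae}\,\frac{z_{e^+}-z_{e^-}}2.$$
Taking the expectation of $f(w_A)$ and applying Jensen's inequality to the squares gives
$$F(w)\ge\Lambda\sum_{j,a}\big(\rho\,x_{j,a}^2+2g_j(w)\,x_{j,a}s_{j,a}\big),\tag{5}$$
with equality when the $t$ coordinates of each variable agree. Orthogonality of $H$ gives
$$\sum_{j,a}s_{j,a}^2=\sum_e\frac{(z_{e^+}-z_{e^-})^2}4\le N\cdot\mathrm{MC}.\tag{6}$$
The inequality holds because a convex function on a cube is maximized at a vertex.

**Lower bound on $F$.** Let $\Theta=\Lambda N/\rho$. Minimizing (5) over $x$ and using (6) shows that $F(w)\ge-\Theta\cdot\mathrm{MC}$ for all $w$.

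**Upper bound on $\min F$.** Let $z$ be the $\pm1$ vector of a maximum cut, chosen before the orientations. Then (6) is an equality. Each $s_{j,a}$ is a Rademacher sum with variance at most $1$, so $\mathbb Es_{j,a}^4\le3$. With probability at least $0.9$, we therefore have $\sum_{j,a} s_{j,a}^4\le30N$.

Choose $x_{j,a}=-s_{j,a}/\rho$ if $|s_{j,a}|\le\rho$, and $x_{j,a}=0$ otherwise. Since $\phi$ maps onto $[-1,1]$, some $w$ realizes $(x,z)$ with equality in (5). Using $s^2\mathbf 1\{|s|\le\rho\}\ge s^2-s^4/\rho^2$, we get
$$F(w)\le-\Theta\Big(1-\frac2\rho\Big)\Big(\mathrm{MC}-\frac{30}{\rho^2}\Big)\le-\Theta\Big(\mathrm{MC}-\frac\beta{10}\Big).$$

### C.4 Deciding the gap problem

By (4) and $q\ge K$,
$$\Theta\ge\frac{(btp)^2K}{2\rho\sqrt b}\ge\frac{K\varepsilon}{72\rho^3\sqrt{c_1}}.$$
Fix $c_1$ small enough that $16LK\varepsilon\le\beta\Theta/10$. This is possible because $L$ and $\rho$ do not depend on $c_1$.

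Run the MAST solver to obtain $\hat w$. Since $|f(\hat w_A)|\le K+q$, a sample of $O(b)$ masks estimates $F(\hat w)$ within $\beta\Theta/10$ with probability $0.99$. With probability at least $0.9\cdot\frac23\cdot0.99>0.59$, the estimate divided by $-\Theta$ lies in
$$[\mathrm{MC}-3\beta/10,\ \mathrm{MC}+\beta/10].$$
Comparing it with $\vartheta'-\beta/2$ decides the gap problem. A majority vote over a constant number of repetitions gives bounded error. This proves Theorem 3. ∎

**Proof of Corollary 1.** By (F3), a formula with $m$ clauses gives a gap instance with $n=m\,\mathrm{polylog}(m)$ edges. Whichever of $K$ and $\varepsilon$ is fixed, choose the other so that $n/c_0\le K/\varepsilon^2=O(n)$. Put $d=\lceil K/\varepsilon^2\rceil$. The oracle can be simulated with polynomial overhead. A solver with the stated running time would thus decide 3SAT in time $2^{O(n^{1-\delta})}\le2^{O(m^{1-\delta/2})}$, contradicting Hypothesis 1. ∎

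## D Guess and Learn: proof of Theorem 4

Assume that $\varepsilon\le\frac18$ and $\lambda\le1$. We prove an error bound $O(\varepsilon)$, and the theorem follows by rescaling $\varepsilon$.

### D.1 The guided trial

Let $k_i\ge0$ be the least index with $|u_i|\le r_{k_i}$. Since $|u_i|\le p^{-1/2}\le r_{\bar k}$, we have $k_i\le\bar k$. From $r_{k_i}^2\le\tau^2+4u_i^2$ and $\frac14\le K\tau^2\le1$, we obtain
$$p\sum_ir_{k_i}^2\le5,\qquad\frac1d\sum_i4^{k_i}\le20.\tag{7}$$

Choose a leaf of scale $r_{k_i}$ whose interval contains $u_i$. Let $\bar u_i$ be its value, and let $n_i^0,\dots,n_i^E$ be the path to it from the root. Since $|\bar u_i-u_i|\le\varepsilon r_{k_i}$, Lemma 1 gives $F(\bar u)\le F(u)+3\varepsilon^2$.

The *guided trial* is Algorithm 1 with every guess replaced by the correct node, $\tilde n_i=n_i^e$. Sections D.2 and D.3 analyze this trial, and Section D.4 removes the guidance.

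For a level $e$, let $I_e$ be the set of $i$ for which $n_i^{e-1}$ is a decision node. For $i\in I_e$, let $b_i\in\{0,1\}$ be the action leading to $n_i^e$. We abbreviate $\theta_{i,n}$ and $\ell_{i,n}$ at $n=n_i^{e-1}$ by $\theta_i$ and $\ell_i$. We also write $g_i=\partial_if(y^{(i)})$.

### D.2 Decomposition over levels

For independent random leaves $z_1,\dots,z_d$, let $w_i=a(z_i)$ and consider
$$V=\mathbb E\Big[f(w_A)+\lambda\sum_{i\in A}r(z_i)^2\Big].$$
Let $V_e(\theta)$ be this quantity when each $z_i$ is obtained by following $\theta$ from $n_i^e$. For walks started at the root, put $M(\theta)=p\sum_i\mathbb E\,r(z_i)^2$. Then
$$V_0(\theta)=\mathbb E_{w\sim\theta}F(w)+\lambda M(\theta),\qquad V_E(\theta)\le F(u)+3\varepsilon^2+5\lambda.\tag{8}$$

**Lemma 2.** In a round of the guided trial, condition on the current policy $\theta$ and the level $e$. Then
$$\mathbb E\Big[p\sum_{i\in I_e}\ell_i(\theta_i-b_i)\Big]=V_{e-1}(\theta)-V_e(\theta),\qquad\mathbb E\Big[p\sum_ig_i^2\Big]\le52+8M(\theta).$$

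*Proof.* Let $\nu_i^e$ be the law of the leaf reached from $n_i^e$. Let $V(s)$ be the value of $V$ under the product of the laws $s\nu_i^{e-1}+(1-s)\nu_i^e$. Then $V_{e-1}-V_e=\int_0^1V'(s)\,ds$.

By the product rule, $V'(s)$ is a sum over $i$, in which the $i$th law is replaced by the signed measure $\nu_i^{e-1}-\nu_i^e$. This measure is zero for $i\notin I_e$. For $i\in I_e$, it equals $\theta_i-b_i$ times the difference between the laws from children $1$ and $0$.

The signed measure has total mass zero. So only masks containing $i$ contribute, and the penalties of the other coordinates cancel. Such masks have probability $p$, and given $i\in A$, the set $A\setminus\{i\}$ is a uniform $(K-1)$-subset of $[d]\setminus\{i\}$.

The set of coordinates retained in $y^{(i)}$ has this same law, both given $i\in B$ and given $i\notin B$. By Step 3, their leaves follow the mixture laws with a uniform $s$. This proves the identity.

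For the second claim, note that $y^{(i)}$ is the same vector for all $i\notin B$. For $i\in B$, smoothness gives $|g_i-\partial_if(y)|\le|y_i|$. By Lemma 1,
$$\sum_ig_i^2\le(4+2\|y\|^2)+2\|\nabla f(y)\|^2+2\|y\|^2\le12+8\|y\|^2.$$

It remains to bound $\mathbb E\|y\|^2$. A walk started on the path to $\bar u_i$, at a node whose scale is fixed, has scale $r_{k_i}$. A walk started at a node whose scale is open has expected squared scale no larger than a walk from the root. Indeed, a walk from the root either reaches that node or fixes a larger scale earlier. Hence $\mathbb E\|y\|^2\le5+M(\theta)$ by (7). The claim follows because $p\le1$. ∎

### D.3 Regret analysis

**Lemma 3.** Let $b\in\{0,1\}$, $\theta\in(0,1]$ and $\zeta\in\mathbb R$. Put $\theta'=\min\{1,\theta(1-\mathrm{clip}(\zeta))\}$ and $\Phi_b(\theta)=\theta-b\log\theta\ge0$. Then
$$\zeta(\theta-b)\le\Phi_b(\theta)-\Phi_b(\theta')+b\zeta^2+\big(|\zeta|-\tfrac12\big)_+.$$

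*Proof.* Let $\hat\zeta=\mathrm{clip}(\zeta)$. The function $\Phi_b$ is nondecreasing on $[1,\infty)$, and $\log(1-\hat\zeta)\ge-\hat\zeta-\hat\zeta^2$. Therefore
$$\Phi_b(\theta)-\Phi_b(\theta')\ge\theta\hat\zeta+b\log(1-\hat\zeta)\ge\hat\zeta(\theta-b)-b\zeta^2.$$
Finally, $(\zeta-\hat\zeta)(\theta-b)\le(|\zeta|-\frac12)_+$. ∎

Put
$$\bar M=\frac1T\sum_t\mathbb E\,M(\theta^t),\qquad\Gamma=52+8\bar M,\qquad G_e=\frac1T\sum_t\mathbb E\big[V_{e-1}(\theta^t)-V_e(\theta^t)\big].$$
We apply Lemma 3 at $n=n_i^{e-1}$, with $r=r_n$, $\eta=\eta_e$ and $\zeta=\eta\ell_i/r^2$.

**Scale level $k$.** Both sampled leaves have scale at most $r$. Smoothness and $\lambda\le1$ give $|\ell_i|\le2r(|g_i|+r)$. Since $2\eta\le\frac14$ and $x-\frac14\le x^2$,
$$\big(|\zeta|-\tfrac12\big)_+\le\frac{4\eta^2g_i^2}{r^2},\qquad b_i\zeta^2\le\frac{8\eta^2g_i^2}{r^2}+8b_i\eta^2.$$
Thus
$$\ell_i(\theta_i-b_i)\le\frac{r^2}\eta\big(\Phi_{b_i}(\theta_i)-\Phi_{b_i}(\theta_i')\big)+12\eta g_i^2+8\eta b_ir^2.\tag{9}$$

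Here $b_i=1$ exactly when $k_i=k$. By (7), $p\sum_{i\in I_e}b_ir_k^2\le5$, and so
$$p\sum_{i\in I_e}r_k^2\,\Phi_{b_i}(4^{-k})\le K\tau^2+5k\log4\le8k.$$

Multiply (9) by $p$, and sum over $i\in I_e$ and over the rounds that use level $e$. The potentials telescope, since other rounds do not change these probabilities. Each round's level is independent of the current policy. Taking expectations, applying Lemma 2, and dividing by $T\pi_e\ge m_e$, we obtain
$$G_e\le\frac{8k}{\eta_em_e}+\eta_e(12\Gamma+40)=\frac{\varepsilon}{k^2}\,(48+12\Gamma).\tag{10}$$

**Digit level $j$.** Now $r=r_{k_i}$ and the penalties cancel. The two sampled values lie in a subinterval of $[-r,r]$ of length $4r\,2^{-j}$. Hence $|\ell_i|\le4r\,2^{-j}(|g_i|+r)$. Since $(|\zeta|-\frac12)_+\le\zeta^2/2$,
$$\ell_i(\theta_i-b_i)\le\frac{r^2}\eta\big(\Phi_{b_i}(\theta_i)-\Phi_{b_i}(\theta_i')\big)+48\eta\,4^{-j}(g_i^2+r^2).$$
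We have $\Phi_b(\frac12)\le2$. The same summation, together with (7), gives
$$G_e\le\frac{10\varepsilon}{j^2}+48\,\varepsilon j^54^{-j}(\Gamma+5).\tag{11}$$

**All levels.** The right-hand sides of (10) and (11) are summable over $k$ and $j$. So there is an absolute integer $C_1$, independent of $\lambda\in[0,1]$, such that $\sum_eG_e\le C_1\varepsilon(1+\bar M)$. By (8),
$$\mathbb EF(\hat w)+\lambda\bar M\le F(u)+3\varepsilon^2+5\lambda+C_1\varepsilon(1+\bar M).$$
With $\lambda=C_1\varepsilon$, the terms in $\bar M$ cancel. The guided trial therefore satisfies
$$\mathbb EF(\hat w)-F(u)\le C_2\varepsilon,\qquad C_2=6C_1+3.\tag{12}$$

### D.4 The cost of guessing

Let $\kappa(n)$ be minus the logarithm of the probability that $\theta^0$ reaches node $n$. At scale level $k$,
$$\kappa(n_i^e)\le2\cdot4^{-k}+k_i\log4\cdot\mathbf 1\{k_i\ge k\}.$$
For $k_i\ge k\ge1$, we have $k_i\le k4^{-k}\,4^{k_i}$. By (7), the average of $\kappa(n_i^e)$ over $i$ is at most $30k4^{-k}$.

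At digit level $j$, we have $\kappa(n_i^e)\le\frac12+k_i\log4+j\log2$. By (7) and Jensen's inequality, the average is at most $4+j$.

Let $\omega=(e_t,B_t)_{t\le T}$ be the sequence of levels and masks, and put $Z(\omega)=\sum_t\sum_{i\in B_t}\kappa(n_i^{e_t})$. Since $T\pi_e\le2m_e$,
$$\mathbb EZ\le\frac{2K}{\varepsilon^2}\Big(\sum_{k\ge1}30k^64^{-k}+\sum_{j\ge1}\frac{4+j}{j^3}\Big)=:\frac{C_3K}{\varepsilon^2}.\tag{13}$$

Given $\omega$, all guesses in the actual trial are correct with probability $e^{-Z(\omega)}$. Conditional on $\omega$ and on this event, the actual trial has the law of the guided trial given $\omega$.

Call an output *good* if $F(\hat w)-F(u)\le4C_2\varepsilon$. This difference is always nonnegative, so Markov's inequality applies to both (12) and (13). With probability at least $\frac12$, the guided trial has a good output and $Z\le4C_3K/\varepsilon^2$. Consequently,
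$$\mathbb P_{\rm actual}(\text{good})\ge\mathbb E_{\rm guided}\big[e^{-Z}\,\mathbf 1\{\text{good}\}\big]\ge\tfrac12\,e^{-4C_3K/\varepsilon^2}.$$

### D.5 Selecting the output

Run $N=\lceil6e^{4C_3K/\varepsilon^2}\rceil$ independent trials. With probability at least $0.95$, some output is good.

Every output satisfies $\|\hat w_A\|^2\le Kr_{\bar k}^2\le16d$, so $0\le f(\hat w_A)\le2+16d$. Hence $O(d^2\varepsilon^{-2}\log N)$ fresh masks estimate all $N$ objective values within $\varepsilon$, with probability at least $0.95$. The output with the smallest estimate then has error at most $(4C_2+2)\varepsilon$.

A trial has $O(\varepsilon^{-2}\log^6(2d))$ rounds, and the tree has $O(\varepsilon^{-1}\log(2d))$ decision nodes. The total time is therefore $2^{O(K/\varepsilon^2)}\,\mathrm{poly}(d)$. Only differences of function values are used, so $f^{\inf}$ need not be known. ∎

**Bernoulli sketches.** Draw $B$ as a Bernoulli mask, omit $i_0$, and always obtain $y^{(i)}$ by zeroing coordinate $i$. The set $B\setminus\{i\}$ has the law of $A\setminus\{i\}$ given $i\in A$, and $\sum_ig_i^2\le2\|\nabla f(y)\|^2+2\|y\|^2$. So Lemma 2 still holds. The rest of the proof is unchanged with $K=pd$, except that $16d$ becomes $16d^2$ in Section D.5, which affects only the polynomial factor.
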